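\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\BN}{BN}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Frequencies retained by batch normalization in GNNs]{Batch normalization retains a width-independent number of frequencies in deep graph neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

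\begin{abstract}
Batch normalization is a standard remedy for oversmoothing in graph neural networks (GNNs). In a linearized network of width $d$, the features are known to approach the span of the $d$ leading eigenvectors of the centered aggregation matrix, and specially designed weights retain all $d$ of them. How many are retained by random weights has remained open. We answer this question for Gaussian weights at every sufficiently large finite width, and the answer does not depend on the width. With the nonzero eigenvalues ordered by modulus, the $j$-th eigenvector is retained if $\sum_{i<j}(1-\lambda_j^2/\lambda_i^2)<2$, and it is lost if this sum exceeds $2$, provided that none of the sums equals $2$. The retained eigenvectors share the energy as a log-optimal portfolio does, and we compute the exponential rates at which the others disappear. At infinite width, residual connections make these rates polynomial and leave the retained set unchanged.
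\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Graph neural networks (GNNs) \cite{KW17} learn from data on a graph by alternately averaging over neighbors and mixing feature channels. Repeated averaging causes \emph{oversmoothing}: at large depth, only the dominant eigenvector of the aggregation matrix remains visible in the features \cite{LHW18,OS20}. One of the most common countermeasures is batch normalization \cite{IS15}, often combined with residual connections \cite{DJL23}.

Consider a graph with $n$ vertices and an aggregation matrix $P\in\R^{n\times n}$. The features form a matrix $x\in\R^{d\times n}$, with one column per vertex and one row per channel. Let $\Pi=I-\one\one^\top/n$. Batch normalization, denoted by $\BN$, replaces each row $y$ of a matrix by $\sqrt n\,y\Pi/\|y\Pi\|$, which has mean zero and variance one. We study the linearized architecture
\begin{equation}\label{eq:nrs}\tag{\textsf{nrs}}
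x(t+1)=\BN\big(W^{(t)}x(t)P^\top\big)
\end{equation}
and its residual version
\begin{equation}\label{eq:rs}\tag{\textsf{rs}}
x(t+1)=x(t)+\alpha\BN\big(W^{(t)}x(t)P^\top\big),\qquad\alpha>0,
\end{equation}
with random weights $W^{(t)}\in\R^{d\times d}$. We call the eigenvectors of $\Pi P\Pi$ in $\one^\perp$ the \emph{frequencies} of the graph. The problem is to determine which frequencies remain in the features at large depth, and hence what numerical rank batch normalization preserves.

\medskip
\paragraph{\textbf{Related work}} Without normalization, the collapse is exponentially fast \cite{OS20} and reduces the features to low rank \cite{RL23}. For i.i.d.\ weights, Chen, Lin, Chen, Polyanskiy and Rigollet \cite{CLC25} found its exact rate. They split the dynamics along the spectrum of $P$ and express a normalized similarity measure through a difference of Lyapunov exponents. They do not treat normalization layers.

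The closest work is that of Scholkemper, Wu, Jadbabaie and Schaub \cite{SWJS25}, who study \eqref{eq:nrs}. They prove that the features converge to the span of the $d$ leading frequencies, and that suitably chosen weights retain all $d$ of them. For Gaussian weights, they show that the algebraic rank exceeds one at every finite depth. For a randomly initialized network, these results leave the number of frequencies that persist as $t\to\infty$ anywhere between $1$ and $d$. We know of no sharper result, and of no conjectured value.

For fully connected networks, which correspond to $P=I$, batch normalization has been studied at infinite width in \cite{YPR19}. Finite-width results appear in \cite{DKB20,DJB21,JDB22}, under regularity or mixing hypotheses on the hidden layers, and in \cite{MJO23}, where the weights are orthogonal and a log-determinant serves as a Lyapunov function. In that setting no direction is favored by the aggregation.

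\medskip
\paragraph{\textbf{Our contribution}} Let $P$ be symmetric and let the weights be Gaussian. Order the eigenvalues of $\Pi P\Pi$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Define the \emph{cutoff} $\lambda_*>0$ by
\begin{equation}\label{eq:cutoff}
\sum_{j:\,|\lambda_j|>\lambda_*}\Big(1-\frac{\lambda_*^2}{\lambda_j^2}\Big)=2,
\end{equation}
and let $k$ be the number of terms in this sum. Informally, we prove the following.
\begin{itemize}
\item \emph{Retained frequencies:} At every sufficiently large width, \eqref{eq:nrs} retains exactly the first $k$ frequencies. The normalized Gram matrix settles within $O(d^{-1/2})$ of a deterministic matrix of rank $k$. The required width depends only on $\lambda_1,\dots,\lambda_{k+1}$. Thus the upper bound $d$ of \cite{SWJS25} is replaced by an exact value that does not grow with $d$.
\item \emph{Non-residual dynamics:} The amplitude of each frequency $j>k$ decays almost surely at the rate $(1+o(1))|\lambda_j|/\lambda_*$ per layer. Here the depth tends to infinity first, and $o(1)$ vanishes as the width grows.
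\item \emph{Residual dynamics:} At infinite width, \eqref{eq:rs} has the same limit for every $\alpha$. The energy of frequency $j>k$ is $t^{-(1-\lambda_j^2/\lambda_*^2)+o(1)}$.
\end{itemize}

The spectral splitting of \cite{CLC25} survives normalization. If $v_j$ is the $j$-th frequency and $x(0)$ has centered rows, then \eqref{eq:nrs} gives
\[
x(t)v_j=\lambda_j^t\,\Phi(t)\,x(0)v_j,\qquad\Phi(t)=D^{(t-1)}W^{(t-1)}\cdots D^{(0)}W^{(0)},
\]
where the diagonal matrices $D^{(s)}$ contain the normalizing factors. In the non-residual setting of \cite{CLC25}, the product is independent of the input. All generic columns then see its top Lyapunov exponent, which cancels from their ratios. Here $\Phi(t)$ depends on the input, and it makes $k$ of the input columns exceptional. These see the smaller exponents $-\log|\lambda_j|$, while the others see an exponent close to $-\log\lambda_*$.

To prove this, we follow the volumes spanned by the first $l$ columns and combine their logarithms into one Lyapunov function. For diagonal Gram matrices at infinite width, a layer turns out to be one step of Cover's algorithm \cite{Cov84} for the log-optimal portfolio \cite{Kel56}. Our function then reduces to the relative entropy used by Csisz\'ar and Tusn\'ady \cite{CT84}. Its extension to general Gram matrices and finite width is the main step of the proof.

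\medskip
\paragraph{\textbf{Organization}} Section~\ref{sec:main} states the results and evaluates the cutoff on some families of graphs. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} discusses their limits.

\section{Main Results}\label{sec:main}

Section~\ref{sec:rates} gives the theorems for \eqref{eq:nrs} and \eqref{eq:rs}. Section~\ref{sec:graphs} applies them to specific graphs.

\subsection{Retained frequencies and asymptotic rates}\label{sec:rates}

We make three assumptions.

\begin{assumption}[Weights and input]\label{asp:W}
The entries of $W^{(0)},W^{(1)},\dots$ are i.i.d.\ centered Gaussian variables of positive variance. The input $x(0)\ne0$ is deterministic and satisfies $x(0)\one=0$.
\end{assumption}

The variance plays no role, since $\BN$ is scale invariant. Both dynamics preserve the condition $x\one=0$.

\begin{assumption}[Aggregation matrix]\label{asp:P}
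The matrix $P$ is symmetric, and $A=\Pi P\Pi$ has rank at least three.
\end{assumption}

The usual normalized adjacency matrix of \cite{KW17} is symmetric. Put $N=n-1$, and let $v_1,\dots,v_N$ be an orthonormal basis of $\one^\perp$ with
\[
Av_j=\lambda_jv_j,\qquad|\lambda_1|\ge\dots\ge|\lambda_N|,\qquad\lambda_{N+1}:=0.
\]
The left side of \eqref{eq:cutoff} is continuous in $\lambda_*$ and decreases strictly on $(0,|\lambda_1|]$, from $\operatorname{rank}A$ to $0$. Hence the cutoff exists and is unique. Each term is less than one, so
\[
k\ge3,\qquad\lambda_*^2=\frac{k-2}{\sum_{j\le k}\lambda_j^{-2}}.
\]
An index $j$ with $\lambda_j\neq0$ satisfies $j\le k$ if and only if $\sum_{i<j}(1-\lambda_j^2/\lambda_i^2)<2$. The last assumption excludes equality.

\begin{assumption}[No eigenvalue at the cutoff]\label{asp:gap}
We have $|\lambda_{k+1}|<\lambda_*$.
\end{assumption}

\begin{definition}[Normalized Gram matrix]
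Define $C(t)\in\R^{N\times N}$ by
\[
C(t)_{ij}=\frac{\langle x(t)v_i,x(t)v_j\rangle}{\|x(t)\|_F^2}.
\]
The \emph{energy} of frequency $j$ is $\mu_j(t)=C(t)_{jj}$. The eigenvalues of $C(t)$ are denoted by $\sigma_1(t)^2\ge\dots\ge\sigma_N(t)^2$.
\end{definition}

The energies sum to one, and the nonzero $\sigma_j(t)$ are the nonzero singular values of $x(t)/\|x(t)\|_F$. We write $X_{[l]}$ for the leading $l\times l$ block of a matrix $X$, and $y_{[l]}$ for the first $l$ entries of a vector $y$. An input is called \emph{$m$-generic} if $\det C(0)_{[m]}>0$. For $m\le\min\{d,N\}$, almost every centered input is $m$-generic.

The limiting energies solve a portfolio problem in which frequency $j$ has the random return $\lambda_j^2g_j^2$.

\begin{proposition}\label{prop:kelly}
Suppose that Assumption~\ref{asp:P} holds, and let $g\sim\cN(0,I_N)$. The function $p\mapsto\E\log\sum_jp_j\lambda_j^2g_j^2$ has a unique maximizer $p$ on the probability simplex, and
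\[
p_1\ge\dots\ge p_k>0,\qquad p_j=0\quad(j>k).
\]
Moreover, $Q=Q(g):=\sum_jp_j\lambda_j^2g_j^2$ satisfies
\begin{equation}\label{eq:kkt}
\E\big[g_j^2/Q\big]=1/\max\{\lambda_j^2,\lambda_*^2\},\qquad j=1,\dots,N.
\end{equation}
\end{proposition}

Set $C_*=\diag(p_1,\dots,p_N)$ and
\[
\cE(C)=\|C-C_*\|_F^2+\sum_{j>k}C_{jj}.
\]
Unless stated otherwise, $c$, $K$ and $d_0$ denote positive constants that depend only on $\lambda_1,\dots,\lambda_{k+1}$. In particular, they have no further dependence on the size of the graph.

\begin{theorem}[Limiting Gram matrix of deep non-residual GNNs]\label{thm:limit}
Consider \eqref{eq:nrs} under Assumptions~\ref{asp:W}--\ref{asp:gap}. For every $d\ge d_0$, every $k$-generic input and every $t\ge0$,
\[
\E\,\cE(C(t))\le K\Big(\frac{e^{-ct}}{\det C(0)_{[k]}}+\frac1d\Big).
\]
\end{theorem}

This bound would still allow a small amount of energy to stay in the other frequencies forever. The next theorem rules that out at finite width.

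\begin{theorem}[Asymptotic rates of deep non-residual GNNs]\label{thm:rates}
In the setting of Theorem~\ref{thm:limit}, the following hold.
\begin{itemize}
\item[(i)] Almost surely, $\sigma_k(t)^{1/t}\to1$, and for every $j>k$,
\[
\limsup_{t\to\infty}\max\{\mu_j(t),\sigma_j(t)^2\}^{1/2t}\le\Big(1+\frac K{\sqrt d}\Big)\frac{|\lambda_j|}{\lambda_*}<1.
\]
\item[(ii)] Let $j>k$ and $\varepsilon>0$. If $d$ is large enough in terms of $j,\varepsilon,\lambda_1,\dots,\lambda_{k+1}$, and the input is $j$-generic, then almost surely
\[
\liminf_{t\to\infty}\min\{\mu_j(t),\sigma_j(t)^2\}^{1/2t}\ge(1-\varepsilon)\frac{|\lambda_j|}{\lambda_*}.
\]
\end{itemize}
\end{theorem}

A lower bound on the width is necessary. At any fixed width, a large enough spectral gap defeats batch normalization altogether.

\begin{proposition}\label{prop:narrow}
Consider \eqref{eq:nrs} under Assumptions~\ref{asp:W} and \ref{asp:P}. If $|\lambda_1|>9d^2|\lambda_2|$ and the input is $1$-generic, then $\mu_1(t)\to1$ exponentially fast, almost surely.
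\end{proposition}

For the residual network we take the width to infinity before the depth.

\begin{theorem}[Asymptotic rates of wide residual GNNs]\label{thm:res}
Consider \eqref{eq:rs} under Assumptions~\ref{asp:W}--\ref{asp:gap}. Suppose that, as $d\to\infty$, the quantity $\|x(0)\|_F^2/(nd)$ has a finite positive limit and $C(0)\to\bar C(0)$ with $\det\bar C(0)_{[k]}>0$. Then, for each $t$, the matrix $C(t)$ converges in probability to a deterministic matrix $\bar C(t)$, and
\[
\lim_{t\to\infty}\bar C(t)=C_*.
\]
If $j>k$ and $\det\bar C(0)_{[j]}>0$, then both the $j$-th diagonal entry and the $j$-th largest eigenvalue of $\bar C(t)$ are
\[
t^{-(1-\lambda_j^2/\lambda_*^2)+o(1)}\qquad\text{as }t\to\infty.
\]
\end{theorem}

\subsection{Graph families}\label{sec:graphs}

On a regular graph of degree $r$, we use the matrix $P=(I+\mathrm{Adj})/(r+1)$ of \cite{KW17}.

\subsubsection{A leading eigenspace}
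The cutoff says how large a gap is needed to isolate an eigenspace, such as the one that describes $q+1$ symmetric communities.

\begin{proposition}\label{prop:flat}
Let $q\ge3$. If $|\lambda_1|=\dots=|\lambda_q|$ and $\lambda_{q+1}^2<(1-2/q)\lambda_1^2$, then Assumption~\ref{asp:gap} holds, and
\[
k=q,\qquad\lambda_*^2=(1-2/q)\lambda_1^2,\qquad p_1=\dots=p_q=1/q.
\]
This applies to the hypercube $\{0,1\}^\nu$, $\nu\ge3$, with $q=\nu+1$.
\end{proposition}

For example, on the hypercube with $1024$ vertices, every sufficiently wide network retains exactly $11$ frequencies.

\subsubsection{Discrete tori}
When the spectral gap is small, more frequencies are retained, but they form a vanishing fraction of the total.

\begin{proposition}\label{prop:torus}
Fix $\nu\ge1$, and let $V_\nu$ be the volume of the unit ball in $\R^\nu$. On the torus $(\mathbb Z/s\mathbb Z)^\nu$, as $n=s^\nu\to\infty$,
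\[
k\sim V_\nu\Big(\frac{(\nu+2)(2\nu+1)}{8\pi^2V_\nu}\Big)^{\nu/(\nu+2)}n^{2/(\nu+2)}.
\]
In particular, $k\sim\sqrt{5n/(2\pi)}$ for $\nu=2$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We work in the basis $v_1,\dots,v_N$, so that $A=\diag(\lambda_1,\dots,\lambda_N)$. Put
\[
a_j=\lambda_j^2,\qquad a_*=\lambda_*^2,\qquad b_j=\min\{1,a_j/a_*\}.
\]
The constants $c$ and $K$ may change from line to line.

\subsection{Preliminary on the log-optimal portfolio}

\begin{proof}[Proof of Proposition~\ref{prop:kelly}]
The objective is upper semicontinuous by Fatou's lemma, and it is finite at the first vertex of the simplex. Let $p$ be a maximizer, $J$ its support, and $Q$ the corresponding quadratic form. Differentiating from $p$ towards the $j$-th vertex, by monotone convergence, gives $\E[a_jg_j^2/Q]\le1$. The average of these numbers with weights $p_j$ is one. Therefore, with $\phi=\E[1/Q]\in(0,\infty]$,
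\begin{equation}\label{eq:first}
\E[a_jg_j^2/Q]=1\quad(j\in J),\qquad a_j\phi\le1\quad(j\notin J,\ a_j>0).
\end{equation}
If $|J|\le2$, then $\phi=\infty$. This contradicts \eqref{eq:first}, because $a_3>0$. Hence $|J|\ge3$.

Write $(g_j)_{j\in J}=r\theta$, where $r^2$ is chi-squared and $\theta$ is an independent uniform unit vector. Then $Q=r^2Q(\theta)$ and $\E r^{-2}=1/(|J|-2)$. Thus $\phi<\infty$ and
\begin{equation}\label{eq:sumrule}
\sum_{j\in J}\frac1{a_j}=\E\frac{r^2}Q=\E\frac1{Q(\theta)}=(|J|-2)\phi.
\end{equation}
Let $h(s)=\E e^{-sQ}$. From $1/Q=\int_0^\infty e^{-sQ}ds$ we obtain the formulas (compare \cite{DTV16})
\[
\phi=\int_0^\infty h(s)\,ds,\qquad\E\frac{g_j^2}Q=\int_0^\infty\frac{h(s)\,ds}{1+2sa_jp_j}.
\]
For $j\in J$ they give $1/a_j<\phi$. Together with \eqref{eq:first}, this shows that $J=\{j:a_j>1/\phi\}$. Now \eqref{eq:sumrule} says that $\phi^{-1/2}$ solves \eqref{eq:cutoff}. Hence $\phi=1/a_*$ and $J=\{1,\dots,k\}$, and \eqref{eq:kkt} follows.

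For $j\le k$ we have $\int_0^\infty(a_j^{-1}+2sp_j)^{-1}h(s)\,ds=1$. So $a_i\ge a_j$ forces $p_i\ge p_j$ for $i,j\le k$. Finally, the objective is strictly concave on the face supported by $\{1,\dots,k\}$, which gives uniqueness.
\end{proof}

\subsection{Preliminary on the Gram matrix chain}

Let $\cD$ be the set of positive semidefinite $N\times N$ matrices $C$ with $\tr C=1$ and $\det C_{[k]}>0$. Suppose that $C(t)=C\in\cD$. Given the past, the rows of $\BN(W^{(t)}x(t)P^\top)/\sqrt n$ are independent copies of
\[
u=Az/\|Az\|,\qquad z\sim\cN(0,C).
\]
Write $z=Lg$, where $L$ is a lower triangular Cholesky factor of $C$ with nonnegative diagonal and $g\sim\cN(0,I_N)$. With $Q=Q(g)$, define
\[
\Gamma=\diag\big(\max\{a_j,a_*\}^{-1/2}\big),\qquad\xi=\frac{\Gamma^{-1}g}{\sqrt Q},\qquad R=\frac Q{\|Az\|^2},\qquad T=AL\Gamma.
\]
Then $u=\sqrt R\,T\xi$. The matrix $T$ is lower triangular, and $T_{jj}^2=b_jL_{jj}^2$. The vector $\xi$ does not depend on $C$. By \eqref{eq:kkt} and sign symmetry,
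\begin{equation}\label{eq:xi}
\E\,\xi\xi^\top=I,\qquad\sum_{j\le k}p_j\xi_j^2=1.
\end{equation}
In particular, $\xi_{[k]}$ is bounded.

Under \eqref{eq:nrs}, the sequence $C(t)$ is therefore a Markov chain with transition
\begin{equation}\label{eq:step}
C'=T\Big(\frac1d\sum_{i=1}^dR_i\,\xi^i(\xi^i)^\top\Big)T^\top.
\end{equation}
The pairs $(R_i,\xi^i)$ are built from independent standard Gaussian vectors $g^1,\dots,g^d$, drawn afresh at each layer. Our statements about \eqref{eq:nrs} concern only the law of this chain, so we use this realization. For $l\le\min\{d,N\}$, put
\[
M=\frac1d\sum_i\xi^i(\xi^i)^\top,\qquad\ell_{i,l}=\frac1d(\xi^i_{[l]})^\top M_{[l]}^{-1}\xi^i_{[l]},
\]
where $M_{[l]}^{-1}$ is the inverse of the block $M_{[l]}$. Almost surely this inverse exists, $0\le\ell_{i,l}\le1$, and $\sum_i\ell_{i,l}=l$.

\begin{lemma}[Growth of volumes]\label{lem:volume}
If $\det C_{[l]}>0$ and $b_l>0$, then
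\begin{equation}\label{eq:volume}
\log\frac{\det C'_{[l]}}{\det C_{[l]}}\ge\sum_{j\le l}\log b_j+\log\det M_{[l]}+\sum_i\ell_{i,l}\log R_i.
\end{equation}
Moreover, $-\log\det M_{[l]}\le l\log d+\zeta_l$. Here $\zeta_l\ge0$ has a law independent of $d$ and $C$, with a finite exponential moment of some positive order.
\end{lemma}

\begin{proof}
Since $T$ is triangular, the left side of \eqref{eq:volume} equals
\[
\sum_{j\le l}\log b_j+\log\det\Big(\frac1d\sum_iR_i\,\xi^i_{[l]}(\xi^i_{[l]})^\top\Big).
\]
By the Cauchy--Binet formula, the last term is the logarithm of a sum of exponentials of affine functions of $(\log R_i)_i$. It is therefore convex in these variables, and \eqref{eq:volume} is its tangent bound at the origin. This is the determinant inequality used by Ball \cite{Bal89}.

Next, $\det M_{[l]}\ge d^{-l}(\det\Xi)^2$, where $\Xi$ has columns $\xi^1_{[l]},\dots,\xi^l_{[l]}$. Take $\zeta_l=|\log(\det\Xi)^2|$. Up to a constant factor, $(\det\Xi)^2$ is the squared determinant of a standard Gaussian matrix divided by $\prod_{i\le l}Q(g^i)$. The numerator is a product of chi-squared variables, and each $Q(g^i)$ is comparable to a chi-squared variable. H\"older's inequality gives the exponential moment.
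\end{proof}

In particular, the chain stays in $\cD$ when $d\ge k$. Put $w_l=p_l-p_{l+1}\ge0$ for $l\le k$, with $p_{k+1}=0$. Then $\sum_{l\ge j}w_l=p_j$ and $\sum_llw_l=1$. On $\cD$ define
\[
U(C)=\sum_{l\le k}w_l\log\frac{\det(C_*)_{[l]}}{\det C_{[l]}},\qquad\Delta(C)=\E\log R.
\]
The function $U$ is convex. Since $\det C_{[k]}\le\det C_{[l]}\le1$ for $l\le k$,
\begin{equation}\label{eq:Udet}
-p_k\log\det C_{[k]}-K\le U(C)\le-\log\det C_{[k]}.
\end{equation}

\begin{lemma}\label{lem:compare}
On $\cD$ we have $c\,\cE\le\min\{U,1\}\le K\cE$ and $\Delta\ge c\,\cE$.
\end{lemma}

\begin{proof}
Let $D=(C-C_*)_{[k]}$ and $\tau=\sum_{j>k}C_{jj}=-\tr D$. From $C_{ij}^2\le C_{ii}C_{jj}$ we get
\[
\|D\|_F^2+\tau\le\cE(C)\le\|D\|_F^2+3\tau.
\]
The derivative of $U$ at $C_*$ in the direction $D$ is $-\sum_lw_l\sum_{j\le l}D_{jj}/p_j=\tau$. At a point $X$ of the segment from $C_*$ to $C$, the second derivative is $\sum_lw_l\tr\big((X_{[l]}^{-1}D_{[l]})^2\big)$. This is at least $p_k\|D\|_F^2$, because $X\preceq I$. It is at most $K\|D\|_F^2$ when $\|D\|_F\le p_k/2$. Taylor's formula and the bound $\cE\le3$ give the first assertion.

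The variables $\|Az\|^2$ and $g^\top ACAg$ have the same law. Hence $\Delta=-\E\log Y$, where $Y=g^\top ACAg/Q$. By \eqref{eq:kkt} and Assumption~\ref{asp:gap},
\[
\E Y=\sum_jb_jC_{jj}\le1-c\tau.
\]
Condition on $\theta=g_{[k]}/\|g_{[k]}\|$. Since $\E\|g_{[k]}\|^{-2}=1/(k-2)$,
\[
\bar Y:=\E[Y\mid\theta]=1+\frac{\theta^\top B\theta}{Q(\theta)},\qquad B=A_{[k]}DA_{[k]}+\frac{\sum_{j>k}a_jC_{jj}}{k-2}\,I_k.
\]
In particular $\bar Y\le K$. On $(0,K]$ we have $-\log y\ge1-y+c(y-1)^2$. Also, $\E(\theta^\top B\theta)^2$ is a positive definite quadratic form in the symmetric matrix $B$. Jensen's inequality now gives
\[
\Delta\ge-\E\log\bar Y\ge c\tau+c\|B\|_F^2.
\]
Since $\|D\|_F^2\le K(\|B\|_F^2+\tau^2)$ and $\tau\le1$, the second assertion follows.
\end{proof}

\begin{lemma}\label{lem:R}
There is a constant $c_0>0$ such that the following hold for $C\in\cD$ and $d\ge3$.
\begin{itemize}
\item[(a)] The centered variable $\rho=\log R-\Delta$ satisfies $\E e^{|\rho|/8}\le K$.
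\item[(b)] If $\cE\le c_0$, then $\log R\le K\sqrt{\cE}$ almost surely, and $\E|\log R|\le K\sqrt{\cE}$.
\item[(c)] We have $\|\log R\|_{L^5}\le K(\Delta^{1/20}+\Delta)$ and
\[
8\log\E\max_{i\le d}R_i^{1/8}\le K\big(\sqrt\Delta+\Delta\log d\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $X$ be a nonnegative Gaussian quadratic form of mean one. It is a convex combination of squares of standard Gaussians. Hence $\E X^{1/4}\le1$, and $\E X^{-1/4}\le\E|g_1|^{-1/2}$ by convexity. So $\E e^{|\log X-\E\log X|/4}$ is bounded by an absolute constant. Apply this to $Q$ and $\|Az\|^2$, each divided by its mean, and use the Cauchy--Schwarz inequality.

(b) The Cholesky factor is a Lipschitz function near the positive definite matrix $(C_*)_{[k]}$, and $Q\ge c\|g_{[k]}\|^2$. Therefore
\[
\|Az\|\ge\|A_{[k]}L_{[k]}g_{[k]}\|\ge(1-K\sqrt{\cE})\sqrt Q.
\]
This gives the first bound. Since $\E\log R=\Delta\ge0$, we also have $\E|\log R|\le2\E(\log R)_+$.

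(c) Suppose that $\cE\le c_0$. Then $\Delta\le K$ by (b), so $\E|\log R|^9\le K$ by (a). The Cauchy--Schwarz inequality gives $\E|\log R|^5\le K\cE^{1/4}$. Both claims now follow from (b) and $\cE\le K\Delta$. If $\cE>c_0$, then $\Delta\ge c$. By (a), the two left sides are at most $\Delta+K$ and $\Delta+8\log(Kd)$, which suffices.
\end{proof}

We pass from one layer to infinite depth with a standard observation.

\begin{lemma}\label{lem:super}
Let $X_t$ and $\beta_t$ be adapted to a filtration $(\mathcal F_t)$, and let $\vartheta>0$. If $\E[e^{\vartheta X_{t+1}}\mid\mathcal F_t]\le e^{\vartheta\beta_t}$ for all $t$, then $\sup_t\sum_{s<t}(X_{s+1}-\beta_s)<\infty$ almost surely.
\end{lemma}

\begin{proof}
The process $\exp\big(\vartheta\sum_{s<t}(X_{s+1}-\beta_s)\big)$ is a nonnegative supermartingale, so it is almost surely bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

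One layer decreases $U$ by at least $\Delta$, up to an error that is small uniformly on $\cD$. The uniformity holds even near singular matrices, so no hypothesis on the hidden layers is needed.

\begin{lemma}\label{lem:drift}
There is a constant $\vartheta\in(0,1]$ such that, for all $d\ge k$ and $C\in\cD$,
\begin{equation}\label{eq:drift}
U(C')\le U(C)-\Delta(C)+Z,\qquad\E e^{\vartheta Z}\le1+K/d.
\end{equation}
Moreover, the matrix $\cS(C):=\E\,uu^\top$ belongs to $\cD$ and satisfies $U(\cS(C))\le U(C)-\Delta(C)$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:volume} over $l\le k$ with the weights $w_l$. We have $b_1=\dots=b_k=1$, and the numbers $\omega_i=\sum_lw_l\ell_{i,l}$ are nonnegative and sum to one. This gives the first inequality in \eqref{eq:drift} with
\[
Z=-\sum_lw_l\log\det M_{[l]}-\sum_i\omega_i\rho_i.
\]
For the rest of the proof, restrict $\xi^i$ and $M$ to their first $k$ coordinates. Put
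\[
S=\frac1d\sum_i\rho_i\,\xi^i(\xi^i)^\top,\qquad\bar S=\E S,\qquad X=\|M-I\|_F+\|S-\bar S\|_F.
\]
Then
\begin{equation}\label{eq:Z}
Z=-\sum_lw_l\Big(\log\det M_{[l]}+\tr\big(M_{[l]}^{-1}S_{[l]}\big)\Big).
\end{equation}
The right side vanishes at $(M,S)=(I,\bar S)$, because \eqref{eq:xi} gives
\[
\sum_lw_l\tr\bar S_{[l]}=\E\Big[\rho\sum_{j\le k}p_j\xi_j^2\Big]=\E\rho=0.
\]
The matrices $M$ and $S$ are averages of i.i.d.\ terms. The boundedness of $\xi_{[k]}$ and Lemma~\ref{lem:R}(a) give
\[
\|\bar S\|_F\le K,\qquad\E X^4\le Kd^{-2},\qquad\E e^{cX}\le K.
\]
By Hoeffding's inequality, the event $G=\{\|M-I\|_F\le1/2\}$ fails with probability at most $Ke^{-cd}$.

Let $Z_1$ be the linear part of \eqref{eq:Z} in $(M-I,S-\bar S)$. Then $\E Z_1=0$ and $|Z_1|\le KX$. The expression \eqref{eq:Z} is affine in $S$, so on $G$ we have $|Z-Z_1|\le K\|M-I\|_FX$. Hence $|Z|\le KX$ and $|Z-Z_1|\le KX^2$ on $G$. Using $e^y\le1+y+y^2e^{|y|}$ and the Cauchy--Schwarz inequality, we obtain for small $\vartheta$ that
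\[
\E[e^{\vartheta Z};G]\le1+\E[|Z_1|;G^c]+K\,\E\big[X^2e^{K\vartheta X}\big]\le1+K/d.
\]
On the whole probability space, Lemma~\ref{lem:volume} gives $Z\le\log d+\sum_lw_l\zeta_l+\max_i|\rho_i|$. Thus $\E e^{2\vartheta Z}\le Kd$ for small $\vartheta$, and $\E[e^{\vartheta Z};G^c]\le K/d$. This proves \eqref{eq:drift}.

Finally, fix $C$ and let $d\to\infty$. By the law of large numbers, $C'\to\cS(C)$ and $Z\to0$. The last assertion follows from \eqref{eq:drift} and \eqref{eq:Udet}.
\end{proof}

By Lemma~\ref{lem:compare}, $U\ge0$ and $\Delta\ge c_1\min\{U,1\}$ for some constant $c_1\in(0,1)$. Put $V=e^{\vartheta U}-1$. If $U\le1$, convexity of the exponential gives $e^{\vartheta(U-\Delta)}\le1+(1-c_1)V$. If $U>1$, then $e^{\vartheta(U-\Delta)}\le1+e^{-\vartheta c_1}V$. So \eqref{eq:drift} yields, for $d\ge d_0$,
\[
\E V(C')\le(1+K/d)\big(1+(1-c)V(C)\big)-1\le(1-c/2)V(C)+K/d.
\]
Iterating and using \eqref{eq:Udet}, we get
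\begin{equation}\label{eq:V}
\E V(C(t))\le\frac{e^{-ct}}{\det C(0)_{[k]}}+\frac Kd.
\end{equation}
Since $\cE\le KU\le KV/\vartheta$, the theorem follows. \qed

\subsection{Proofs of Theorem~\ref{thm:rates} and Proposition~\ref{prop:narrow}}

Write $\Delta_s=\Delta(C(s))$. Sum \eqref{eq:drift} over the layers, and use $U\ge0$ and Lemma~\ref{lem:super}. This gives
\begin{equation}\label{eq:average}
\limsup_{t\to\infty}\frac1t\sum_{s<t}\Delta_s\le\frac Kd\qquad\text{almost surely}.
\end{equation}
We also use two facts about a positive semidefinite matrix $C$ with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$:
\begin{equation}\label{eq:linear}
\sigma_j^2\le\sum_{l\ge j}C_{ll},\qquad\det C_{[j]}\le\min\Big\{\prod_{l\le j}C_{ll},\ \prod_{l\le j}\sigma_l^2\Big\}.
\end{equation}
They follow from the Courant--Fischer principle and Hadamard's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:rates}(i)]
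By \eqref{eq:V} and the Borel--Cantelli lemma, $U(C(t))/t\to0$ almost surely. Since $\det C_{[k]}\le\sigma_k^2\le1$, the bound \eqref{eq:Udet} gives $\sigma_k(t)^{1/t}\to1$.

Let $j>k$. If $a_jC_{jj}=0$ at some layer, then $\mu_j$ vanishes at all later layers. Otherwise, write $z_j=\sqrt{C_{jj}}\,\gamma$, where $\gamma=\langle y,g\rangle$ for a unit vector $y$ that depends on $C$. Then
\begin{equation}\label{eq:energy}
C'_{jj}=a_jC_{jj}\,\frac1d\sum_i\frac{\gamma_i^2}{\|Az^i\|^2}
\le b_jC_{jj}\cdot\max_iR_i\cdot\frac1d\sum_i\frac{a_*\gamma_i^2}{Q(g^i)}.
\end{equation}
By \eqref{eq:kkt}, the last factor has mean $\sum_ly_l^2a_*/\max\{a_l,a_*\}\le1$. Apply Lemma~\ref{lem:super} to its logarithm with $\vartheta=1$. Apply it also to $\log\max_iR_i$ with $\vartheta=1/8$, using Lemma~\ref{lem:R}(c). With \eqref{eq:average} and Jensen's inequality, we obtain
\[
\limsup_{t\to\infty}\frac{\log\mu_j(t)}t\le\log b_j+K\limsup_{t\to\infty}\frac1t\sum_{s<t}\big(\sqrt{\Delta_s}+\Delta_s\log d\big)\le\log b_j+\frac K{\sqrt d}.
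\]
The $b_j$ are nonincreasing, so \eqref{eq:linear} gives the same bound for $\sigma_j^2$. Finally, $\sqrt{b_j}=|\lambda_j|/\lambda_*\le|\lambda_{k+1}|/\lambda_*<1$. The stated rate is thus below one after enlarging $d_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(ii)]
We may assume $\lambda_j\ne0$. In this proof constants may also depend on $j$. We estimate the two random terms in \eqref{eq:volume} with $l=j$.

Fix $\delta\in(0,1/4]$. By \eqref{eq:xi}, there is an $r$ such that
\[
\E\big[\xi_{[j]}\xi_{[j]}^\top;\|\xi_{[j]}\|\le r\big]\succeq(1-\delta)I.
\]
Hoeffding's inequality for these truncated vectors shows that $M_{[j]}\succeq(1-2\delta)I$, except with probability exponentially small in $d$. On the exceptional event we use the bound $-\log\det M_{[j]}\le j\log d+\zeta_j$. Since $\delta$ is arbitrary,
\[
\liminf_{d\to\infty}\E\log\det M_{[j]}\ge0.
\]

Take $\delta=1/4$. Then $d\,\ell_{1,j}\le2\|\xi^1_{[j]}\|^2$ outside the exceptional event, and $d\,\ell_{1,j}\le d$ always. Since $k\ge3$, we have $\E Q^{-5/4}<\infty$, and hence $\E\|\xi_{[j]}\|^{5/2}<\infty$. Thus $\|d\,\ell_{1,j}\|_{L^{5/4}}\le K$. Exchangeability, H\"older's inequality and Lemma~\ref{lem:R}(c) give
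\[
\E\sum_i\ell_{i,j}\log R_i=\E[d\,\ell_{1,j}\log R_1]\ge-K(\Delta^{1/20}+\Delta).
\]

Now fix $d$. The variables $\log\det M_{[j]}$ of different layers are i.i.d.\ and integrable. The sum $\sum_i\ell_{i,j}\log R_i=j\Delta+\sum_i\ell_{i,j}\rho_i$ has bounded conditional variance, by Lemma~\ref{lem:R}(a). The strong laws for i.i.d.\ variables and for martingale differences, together with \eqref{eq:volume} and \eqref{eq:average}, yield
\[
\liminf_{t\to\infty}\frac1t\log\det C(t)_{[j]}\ge\sum_{l\le j}\log b_l-\varepsilon_d\qquad\text{almost surely},
\]
where $\varepsilon_d$ is deterministic and tends to zero as $d\to\infty$. Insert this in the second inequality of \eqref{eq:linear}. The factors with $l\le k$ are at most one, and those with $k<l<j$ are bounded by part (i). Hence both $t^{-1}\log\mu_j(t)$ and $t^{-1}\log\sigma_j(t)^2$ have lower limit at least $\log b_j-\varepsilon_d-K/\sqrt d$.
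\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:narrow}]
The equality in \eqref{eq:energy} requires only $C_{11}>0$, a property that the chain preserves. It holds for every $j$ with $C_{jj}>0$, and $\gamma=g_1$ when $j=1$. Therefore
\[
\frac{C'_{jj}}{C'_{11}}\le\frac{a_j}{a_1}\cdot\frac{C_{jj}}{C_{11}}\cdot\max_i\Big(\frac{\gamma_i}{g^i_1}\Big)^2.
\]
The ratio $\gamma/g_1$ has the law of $y_1+(1-y_1^2)^{1/2}\kappa$, where $\kappa$ is standard Cauchy. Since $\E|\kappa|^{1/2}=\sqrt2$, the fourth root of the maximum has mean at most $3d$. Lemma~\ref{lem:super} gives, for $j\ge2$,
\[
\limsup_{t\to\infty}\frac1t\log\frac{\mu_j(t)}{\mu_1(t)}\le\log\frac{a_2}{a_1}+4\log(3d)<0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:res}}

\subsubsection{The wide limit}
Let $h^1,\dots,h^d$ be the rows of $x(t)/\sqrt n$, written in the basis $v_1,\dots,v_N$. Put $\Sigma(t)=\frac1d\sum_ih^i(h^i)^\top$, so that $C(t)=\Sigma(t)/\tr\Sigma(t)$. A layer replaces $h^i$ by $h^i+\alpha u^i$. Hence
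\[
\Sigma(t+1)=\Sigma(t)+\frac\alpha d\sum_i\big(h^i(u^i)^\top+u^i(h^i)^\top\big)+\frac{\alpha^2}d\sum_iu^i(u^i)^\top.
\]
Given the past, the $u^i$ are independent symmetric unit vectors. The middle term has mean zero, and its mean squared Frobenius norm is at most $4\alpha^2\tr\Sigma(t)/d$. The last term has mean $\alpha^2\cS(C(t))$ and total variance at most $\alpha^4/d$. The map $\cS$ is continuous on $\cD$ by bounded convergence, and $\tr\cS=1$. By induction on $t$, the matrices $\Sigma(t)$ and $C(t)$ converge in probability, and
\begin{equation}\label{eq:damped}
\bar C(t+1)=(1-\eta_t)\bar C(t)+\eta_t\cS(\bar C(t)),\qquad\eta_t=\frac{\alpha^2}{m_0+\alpha^2(t+1)},
\end{equation}
where $m_0=\lim_{d\to\infty}\tr\Sigma(0)>0$. Note that $\eta_t\in(0,1)$ and $\eta_t\sim1/t$.

\subsubsection{Convergence and rates}
The convexity of $U$ and Lemmas~\ref{lem:drift} and \ref{lem:compare} give
\[
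U(\bar C(t+1))\le U(\bar C(t))-c\,\eta_t\min\{U(\bar C(t)),1\}.
\]
Since $\sum_t\eta_t=\infty$, we conclude that $U(\bar C(t))\to0$. Hence $\cE(\bar C(t))\to0$.

By Lemma~\ref{lem:R}(b), the variable $R$ associated with $\bar C(t)$ is at most $2$ for large $t$ and tends to one in probability. Thus $\E[R\,\xi\xi^\top]\to I$. Since $\cS=T\,\E[R\,\xi\xi^\top]\,T^\top$,
\begin{equation}\label{eq:sandwich}
(1-o(1))\,TT^\top\preceq\cS(\bar C(t))\preceq(1+o(1))\,TT^\top.
\end{equation}
For every $l>k$ we have $(TT^\top)_{ll}\le(a_l/a_*)(LL^\top)_{ll}=b_l\bar C(t)_{ll}$. So \eqref{eq:damped} gives
\[
\bar C(t+1)_{ll}\le\big(1-\eta_t(1-b_l+o(1))\big)\bar C(t)_{ll},
\]
and therefore $\bar C(t)_{ll}\le t^{-(1-b_l)+o(1)}$. By \eqref{eq:linear}, the $l$-th eigenvalue obeys the same bound.

For the lower bound, define the pivot
\[
\pi_l(X)=\min\{y^\top Xy:\ y_l=1,\ y_i=0\text{ for }i>l\}.
\]
It is monotone, homogeneous and superadditive on positive semidefinite matrices. It equals $\det X_{[l]}/\det X_{[l-1]}$ when $X_{[l]}$ is invertible. By \eqref{eq:damped}, the block $\bar C(t)_{[j]}$ is invertible for all $t$. For $l\le j$, the triangularity of $T$ gives $\pi_l(TT^\top)\ge T_{ll}^2=b_l\pi_l(\bar C(t))$. Now \eqref{eq:damped} and \eqref{eq:sandwich} yield
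\[
\pi_l(\bar C(t+1))\ge\big(1-\eta_t(1-b_l+o(1))\big)\pi_l(\bar C(t)).
\]
Multiplying over the layers and over $l\le j$, we get
\[
\det\bar C(t)_{[j]}\ge t^{-\sum_{l\le j}(1-b_l)+o(1)}.
\]
The second inequality of \eqref{eq:linear} and the upper bounds for $l<j$ give the matching lower bounds for the $j$-th diagonal entry and the $j$-th eigenvalue. \qed

\subsection{Proofs for Section~\ref{sec:graphs}}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
The value $\lambda_*^2=(1-2/q)\lambda_1^2$ solves \eqref{eq:cutoff} with exactly $q$ terms. The unique maximizer $p$ is uniform on its support by symmetry.

On the hypercube, the eigenvalues on $\one^\perp$ are $(\nu+1-2i)/(\nu+1)$, with multiplicity $\binom\nu i$, for $1\le i\le\nu$. The largest modulus is $(\nu-1)/(\nu+1)$. It is attained at $i=1$ and $i=\nu$, so $q=\nu+1$. The next modulus is $(\nu-3)/(\nu+1)$, and
\[
\Big(\frac{\nu-3}{\nu-1}\Big)^2\le\frac{\nu-3}{\nu-1}<\frac{\nu-1}{\nu+1}=1-\frac2q.\qedhere
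\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:torus}]
The eigenvalues on $\one^\perp$ are
\[
\lambda_y=\frac{1+2\sum_{i=1}^\nu\cos(2\pi y_i/s)}{2\nu+1},\qquad y\in\mathbb Z^\nu\cap(-s/2,s/2]^\nu,\quad y\ne0.
\]
Their modulus is close to one only when $\|y\|/s$ is small. In that range,
\[
-\log\lambda_y^2=(1+o(1))\beta\|y\|^2/s^2,\qquad\beta=8\pi^2/(2\nu+1).
\]
Evaluate the left side of \eqref{eq:cutoff} at the trial value $\lambda_*^2=\exp(-\beta r^2/s^2)$, where $r\to\infty$ and $r=o(s)$. It has $(1+o(1))V_\nu r^\nu$ terms, and it is asymptotic to
\[
\frac\beta{s^2}\int_{\|y\|<r}(r^2-\|y\|^2)\,dy=\frac{2\beta V_\nu r^{\nu+2}}{(\nu+2)s^2}.
\]
This equals $2$ at $r_0=\big((\nu+2)s^2/(\beta V_\nu)\big)^{1/(\nu+2)}$. By monotonicity, for each $\varepsilon>0$ the true cutoff eventually lies between the trial values at $(1\pm\varepsilon)r_0$. Hence $k\sim V_\nu r_0^\nu$.
\end{proof}

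\section{Conclusion}\label{sec:conclusion}

In a wide, randomly initialized, linearized GNN, batch normalization preserves exactly the frequencies above the cutoff \eqref{eq:cutoff}. Their number is at least three and is determined by the top of the graph spectrum. Further widening reduces the fluctuations of their energies but adds no new frequency. At infinite width, residual connections slow the loss of the other frequencies from exponential to polynomial, without preventing it.

The results have several limits. They require linear activations, Gaussian weights and symmetric aggregation, and they use batch normalization with unit scale, zero shift and no regularizing constant in the denominator. They exclude an eigenvalue exactly at the cutoff. Below the width $d_0$, we have only the collapse criterion of Proposition~\ref{prop:narrow}. Finally, the residual theorem takes the width to infinity first, and its analogue at fixed width remains open.

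\end{document}
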